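# A Short Proof of the Sample Complexity Bound for Vector Optimization with Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit VOGP, the elimination algorithm of Korkmaz, Yıldırım, Ararat and Tekin for finding the Pareto set of a noisy black-box function under an ordering cone. Their main theorem states that VOGP returns an $(\epsilon,\delta)$-PAC Pareto set within a number of evaluations governed by the maximum information gain. We give a short, self-contained proof for the same algorithm, with the same constants. The proof rests on one invariant: once a vector lies below the confidence region of an active design, it lies below the region of a pessimistic design in every later round. This gives both accuracy conditions and a lower bound on the width of every evaluated region. One determinant identity then bounds the number of evaluations. The argument also covers non-polyhedral cones and yields a sharper count.

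## 1 Introduction

In reaction engineering, hardware design and drug development, candidates are judged on several criteria, and each measurement is costly and noisy. The trade-offs that a user accepts can be described by a convex cone. The task is then to find, from few measurements, the designs that cannot be improved in any direction of the cone.

Korkmaz et al. (2026) model the objectives by a multi-output Gaussian process (GP) and propose the algorithm *Vector Optimization with Gaussian Process* (VOGP). Their Theorem 1 shows that it is *probably approximately correct* (PAC) and bounds its sample complexity.

The main difficulty is that a design used to discard another may itself be discarded later, so errors could accumulate. The original proof handles this by following chains of designs, separately for each of the two accuracy conditions. It follows a third chain to prove termination. We keep track of a fixed lower bound instead, and never need to know which design lies above it. The contributions are the following:

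- We isolate one invariant (Lemma 2) that replaces all three chain arguments. The two accuracy conditions then follow from a single covering property.
- We show that each evaluation gains a definite amount of information. This removes the summation of widths, the Cauchy–Schwarz step, the monotonicity of the widths, and an imported information inequality.
- We recover the theorem at full strength, together with its consequence for the squared exponential kernel. The cone need not be polyhedral, and the bound on evaluations holds on every sample path.

## 2 Related Work

Pareto set identification by elimination with GP confidence regions goes back to PAL and $\epsilon$-PAL (Zuluaga et al., 2013, 2016). The latter already discards designs by comparison with a pessimistic Pareto set. Nika et al. (2025) extend it to correlated objectives and compact design spaces. Ararat and Tekin (2023) and Karagözlü et al. (2024) give PAC guarantees under ordering cones without a GP prior. Inatsu et al. (2024) work with the region dominated by lower confidence bounds, and Nguyen et al. (2026) with logical certificates. These last two papers analyze other algorithms under the componentwise order. The only proof we know of the guarantee for VOGP is that of Korkmaz et al. (2026).

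Several of our ingredients are known. The union bound in Lemma 1 and the factorization of the information gain in Lemma 5 follow Srinivas et al. (2012). Multi-output log-determinant arguments appear in Chowdhury and Gopalan (2021) and Bayrooti et al. (2025). Counting rounds of large variance, instead of summing variances, is the *elliptical potential count* method; see Russo and Van Roy (2013), Lattimore and Szepesvári (2020, Exercise 19.3), Kim et al. (2022), Gales et al. (2022) and, for kernels, Flynn and Reeb (2024). For one objective, Lemma 2 is the familiar fact that the largest lower endpoint of nested confidence intervals never decreases. A similar monotonicity is used for Pareto archives by Laumanns et al. (2002).

From Korkmaz et al. (2026) we keep the division into confidence, accuracy and termination, and the geometric comparison in their Lemma 8. Table 1 shows where the two proofs differ.

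**Table 1.** Comparison with the original proof of Theorem 1

| Step | Korkmaz et al. (2026) | This work |
|---|---|---|
| Confidence | Union bound (Lemma 3) | The same |
| Cone geometry | Halfspace computations (Lemmas 1, 4, 7) | A ball inside the cone |
| Condition (i) | Chain of discarded designs (Lemma 5) | Covering property, from the invariant |
| Condition (ii) | Three cases and a second chain (Lemma 6) | The same covering property |
| Termination | A third chain (Lemma 8) | The same invariant |
| Number of evaluations | Sum of widths (Lemma 9), their monotonicity, and a proposition of Nika et al. | One product of determinants |

## 3 Background and problem definition

Let $\mathcal X\subset\mathbb R^D$ be a finite set of designs and $f:\mathcal X\to\mathbb R^M$ the function to be maximized. Evaluating $x_t$ returns $y_t=f(x_t)+\nu_t$. The noise vectors $\nu_t\sim\mathcal N(0,\sigma^2I)$, with $\sigma>0$, are independent of each other and of $f$. We write $\mathbb B(r)$ for the closed Euclidean ball of radius $r$ about the origin.

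### 3.1 Partial order induced by a cone

Let $C\subset\mathbb R^M$ be a closed convex cone with nonempty interior and $C\cap-C=\{0\}$. Korkmaz et al. also assume that $C$ is polyhedral, which we do not need. Write $a\preccurlyeq b$ if $b-a\in C$, and $a\prec b$ if $b-a\in\operatorname{int}C$. We use the elementary facts $C+C=C$, $C+\operatorname{int}C=\operatorname{int}C$ and $0\notin\operatorname{int}C$.

For sets, $A\preccurlyeq B$ means that $a\preccurlyeq b$ for **all** $a\in A$ and $b\in B$, and likewise for $\prec$. Vectors count as singletons, so $v\preccurlyeq B$ means $B\subseteq v+C$.

The Pareto set $P^*$ consists of the designs $x$ for which no $x'$ satisfies $f(x')-f(x)\in C\setminus\{0\}$.

### 3.2 $(\epsilon,\delta)$-PAC Pareto set

The gaps of Ararat and Tekin (2023) are
$$m(x,x')=\inf\{s\ge0\mid \exists u\in\mathbb B(1)\cap C:\ f(x)+su\not\prec f(x')\},\qquad \Delta_x^*=\max_{x'\in P^*}m(x,x').$$

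**Definition 1.** Let $\epsilon>0$ and $\delta\in(0,1)$. A random set $P\subseteq\mathcal X$ is an *$(\epsilon,\delta)$-PAC Pareto set* if, with probability at least $1-\delta$:

(i) for every $x^*\in P^*$ there are $x\in P$ and $u\in\mathbb B(\epsilon)\cap C$ with $f(x^*)\preccurlyeq f(x)+u$;

(ii) $\Delta_x^*\le2\epsilon$ for every $x\in P\setminus P^*$.

### 3.3 Modeling of the objective function

The function $f$ is drawn from a centered $M$-output GP whose known kernel $k$ satisfies $k^{jj}(x,x)\le1$ for all $x$ and $j$. For designs $x_1,\dots,x_t$, put $K_t=(k(x_i,x_j))_{i,j\le t}$ and $G_t(x)=[k(x,x_1),\dots,k(x,x_t)]$. Stack the observations in $y_{[t]}$.

We use the standard posterior formula, which holds whenever each design is chosen from the earlier observations. Given $y_{[t]}$, the vector $f(x)$ is Gaussian with mean and covariance
$$\mu_t(x)=G_t(x)(K_t+\sigma^2I)^{-1}y_{[t]},\qquad \Sigma_t(x)=k(x,x)-G_t(x)(K_t+\sigma^2I)^{-1}G_t(x)^\top. \tag{1}$$
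Here $\mu_0=0$ and $\Sigma_0(x)=k(x,x)$.

**Definition 2.** The *maximum information gain* is the largest mutual information between $f$ and observations at $t$ fixed designs:
$$\gamma_t=\max_{x_1,\dots,x_t\in\mathcal X}\tfrac12\ln\det(I+\sigma^{-2}K_t).$$

## 4 Method

We recall VOGP, starting with the vector that it uses as a tolerance.

**Definition 3.** Let $z^*$ be the point of least norm in the nonempty closed convex set $\bigcap_{\|u\|_2=1}(u+C)$, which does not contain $0$. Put $d_C=\|z^*\|_2$ and $u^*=z^*/d_C$. We abbreviate
$$e=\epsilon u^*,\qquad r=\epsilon/d_C.$$

The cone contains the unit sphere about $z^*$, and hence the ball $z^*+\mathbb B(1)$. Scaling by $r$ gives $e+\mathbb B(r)\subseteq C$. Therefore $e\in\mathbb B(\epsilon)\cap C$, and
$$\|a-b\|_2<r\quad\Longrightarrow\quad a\prec b+e. \tag{2}$$

Each design is *undecided*, *accepted* or *discarded*, and the last two states are permanent. Initially every design is undecided and has the region $R_0(x)=\mathbb R^M$. Let $\mathcal A_t$ be the set of *active* designs, those not discarded before round $t$. Each round $t\ge1$ has four phases.

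### 4.1 Modeling

Let $\beta_t=2\ln\big(M\pi^2|\mathcal X|t^2/(3\delta)\big)$. For $x\in\mathcal A_t$, set $R_t(x)=R_{t-1}(x)\cap Q_t(x)$, where
$$Q_t(x)=\Big\{y\in\mathbb R^M \;\Big|\; |y^j-\mu^j_{t-1}(x)|\le\sqrt{\beta_t\,\Sigma^{jj}_{t-1}(x)}\ \text{ for all } j\Big\}.$$

### 4.2 Discarding

A design $x\in\mathcal A_t$ belongs to the *pessimistic Pareto set* $\mathcal P_{\mathrm{pess},t}$ if no $z\in\mathcal A_t$ satisfies $R_t(z)+C\subsetneq R_t(x)+C$. An undecided design $x$ is discarded if
$$x\notin\mathcal P_{\mathrm{pess},t}\quad\text{and}\quad R_t(x)\preccurlyeq R_t(p)+e\ \text{ for some }p\in\mathcal P_{\mathrm{pess},t}. \tag{3}$$
Let $\mathcal W_t$ be the set of designs that are still not discarded. Thus $\mathcal P_{\mathrm{pess},t}\subseteq\mathcal W_t=\mathcal A_{t+1}$.

### 4.3 Pareto identification

An undecided design $x$ is accepted if
$$y+e\not\preccurlyeq y'\quad\text{for all } z\in\mathcal W_t,\ y\in R_t(x),\ y'\in R_t(z). \tag{4}$$

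### 4.4 Evaluating

If no design is undecided, VOGP stops and returns the set of accepted designs, $\hat{\mathcal P}=\mathcal W_t$. Otherwise it evaluates a design $x_t\in\mathcal W_t$ that maximizes the Euclidean diameter $\operatorname{diam}R_t(x)$. Ties are broken by a fixed rule, and $\operatorname{diam}\emptyset=0$.

**Remark 1.** We have made three conventions explicit, each as it is used in the proofs of Korkmaz et al.

- Round $t$ uses the $t-1$ observations available at that time.
- The factor $2$ in $\beta_t$ is the one in their algorithm. The statement of their Lemma 3 omits it, but its proof uses it.
- Designs may repeat in Definition 2. They write the maximum over subsets but apply it to the evaluated sequence, which may contain repetitions.

## 5 Main theoretical results and analysis

The two theorems below are due to Korkmaz et al. (2026, Theorems 1 and 2). The first is stated in a slightly stronger form.

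**Theorem 1.** *Let $\eta=\sigma^{-2}/\ln(1+\sigma^{-2})$ and*
$$T=\min\Big\{t\ge1:\ \sqrt{\frac{8\beta_t\sigma^2\eta M\gamma_t}{t}}<\frac{\epsilon}{d_C}\Big\}. \tag{5}$$
*Then $T$ is finite, VOGP always stops after fewer than $T$ evaluations, and $\hat{\mathcal P}$ is an $(\epsilon,\delta)$-PAC Pareto set.*

The idea is that lower bounds on active regions are never lost. Applied to the vector $f(x)-e$ for a discarded design $x$, this gives accuracy. Applied to a point in the region of an undecided design, it shows that VOGP evaluates only regions of diameter at least $r$. The information gain limits how often this can happen.

**Theorem 2.** *Suppose that $k(x,x')=\tilde k(x,x')B$, where $\tilde k$ is a squared exponential kernel and $B$ is an $M\times M$ covariance matrix. Then $T=\tilde{\mathcal O}(d_C^2/\epsilon^2)$.*

### 5.1 Proof of Theorem 1

Throughout, "round" means a round that the algorithm reaches. Only the first lemma involves probability.

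**Lemma 1.** *Let $E$ be the event that $f(x)\in R_t(x)$ for every round $t$ and every $x\in\mathcal A_t$. Then $\mathbb P(E)\ge1-\delta$.*

*Proof.* If $E$ fails, then in some round $t$ some coordinate $f^j(x)$ violates its constraint in $Q_t(x)$. Condition on reaching round $t$ and on the observations made so far. By (1) and the Gaussian tail bound, each such violation has probability at most $2\exp(-\beta_t/2)$. Hence
$$1-\mathbb P(E)\le\sum_{t\ge1}2M|\mathcal X|\exp(-\beta_t/2)=\sum_{t\ge1}\frac{6\delta}{\pi^2t^2}=\delta.\qquad\square$$

The next lemma is the invariant.

**Lemma 2.** *Suppose that $v\preccurlyeq R_s(z)$ for some $v\in\mathbb R^M$, round $s$ and $z\in\mathcal A_s$. Then in every round $t\ge s$ there is $p\in\mathcal P_{\mathrm{pess},t}$ with $v\preccurlyeq R_t(p)$.*

*Proof.* Among the finitely many $p\in\mathcal A_s$ with $R_s(p)+C\subseteq R_s(z)+C$, choose one for which $R_s(p)+C$ is minimal under inclusion. Then $p\in\mathcal P_{\mathrm{pess},s}$ and $R_s(p)\subseteq R_s(z)+C\subseteq v+C$. This proves the case $t=s$. If there is a round $s+1$, then $p\in\mathcal A_{s+1}$ and $R_{s+1}(p)\subseteq R_s(p)$. So the hypothesis holds again in that round, and the claim follows by induction. $\square$

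Its first consequence is that the surviving designs cover all designs, in every round.

**Lemma 3.** *On $E$, for every round $t$,*
$$\forall x'\in\mathcal X\ \ \exists z\in\mathcal W_t:\quad f(x')\preccurlyeq f(z)+e, \tag{6}$$
*and any set returned by VOGP satisfies conditions (i) and (ii) of Definition 1.*

*Proof.* If $x'\in\mathcal W_t$, take $z=x'$. Otherwise $x'$ was discarded in a round $s\le t$, and (3) gives $f(x')-e\preccurlyeq R_s(p)$ for some $p\in\mathcal A_s$. By Lemma 2, $f(x')-e\preccurlyeq R_t(z)$ for some $z\in\mathcal P_{\mathrm{pess},t}\subseteq\mathcal W_t$. Since $f(z)\in R_t(z)$, this proves (6).

In the last round $\mathcal W_t=\hat{\mathcal P}$, so (6) gives (i).

For (ii), let $x$ be accepted in round $t$ and let $x'\in\mathcal X$. If $f(x)+2e\preccurlyeq f(x')$, then (6) gives $f(x)+e\preccurlyeq f(z)$ for some $z\in\mathcal W_t$, contrary to (4). Thus $f(x)+2\epsilon u^*\not\prec f(x')$, and so $m(x,x')\le2\epsilon$. $\square$

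Its second consequence is that only wide regions are evaluated. From here on we do not assume $E$.

**Lemma 4.** *If VOGP evaluates a design in round $t$, then $\operatorname{diam}R_t(x_t)\ge r$.*

*Proof.* Suppose not. Then all designs in $\mathcal W_t$ have regions of diameter less than $r$. Some $x\in\mathcal W_t$ is still undecided, so (4) fails for some $z\in\mathcal W_t$, $y\in R_t(x)$ and $y'\in R_t(z)$. Applying (2) within each of the two regions gives
$$R_t(x)\prec y+e\preccurlyeq y'\prec R_t(z)+e.$$
In particular $y\prec R_t(z)$. Hence
$$R_t(z)+C\subseteq y+\operatorname{int}C\subsetneq y+C\subseteq R_t(x)+C,$$
so $x\notin\mathcal P_{\mathrm{pess},t}$. Moreover, Lemma 2 with $v=y$ gives $p\in\mathcal P_{\mathrm{pess},t}$ such that $R_t(x)\preccurlyeq y+e\preccurlyeq R_t(p)+e$. By (3), $x$ was discarded, a contradiction. $\square$

It remains to count the evaluations.

**Lemma 5.** *Suppose that VOGP makes at least $n\ge1$ evaluations, and put $a=r^2/(4\beta_n)$. Then $a\le M$ and*
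$$n\ln(1+\sigma^{-2}a)\le2\gamma_n. \tag{7}$$

*Proof.* For $t\le n$, let $V_t=\Sigma_{t-1}(x_t)$. Lemma 4 and the inclusion $R_t(x_t)\subseteq Q_t(x_t)$ give
$$r^2\le(\operatorname{diam}Q_t(x_t))^2=4\beta_t\operatorname{tr}V_t\le4\beta_n\operatorname{tr}V_t.$$
So $\operatorname{tr}V_t\ge a$. In particular, $a\le\operatorname{tr}V_1=\operatorname{tr}k(x_1,x_1)\le M$.

By (1), the Schur complement of $I+\sigma^{-2}K_{t-1}$ in $I+\sigma^{-2}K_t$ is $I+\sigma^{-2}V_t$. Also $\det(I+A)\ge1+\operatorname{tr}A$ for positive semidefinite $A$, as one sees by expanding the product over the eigenvalues. Therefore
$$\exp(2\gamma_n)\ge\det(I+\sigma^{-2}K_n)=\prod_{t=1}^n\det(I+\sigma^{-2}V_t)\ge(1+\sigma^{-2}a)^n.\qquad\square$$

We can now prove the theorem. Every $K_t$ has rank at most $M|\mathcal X|$ and trace at most $Mt$. Hence $2\gamma_t\le M|\mathcal X|\ln(1+\sigma^{-2}Mt)$, so $\beta_t\gamma_t/t\to0$ and $T$ is finite.

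Suppose that VOGP makes a $T$-th evaluation, and apply Lemma 5 with $n=T$. Since $a/M\le1$, concavity of the logarithm gives
$$\frac{2\gamma_T}{T}\ge\ln\Big(1+\sigma^{-2}\frac aM\Big)\ge\frac aM\ln(1+\sigma^{-2})=\frac{r^2}{4\beta_T\sigma^2\eta M}.$$
This contradicts (5). Every round in which VOGP does not stop contains an evaluation, so it stops after fewer than $T$ evaluations. By Lemmas 1 and 3, its output is an $(\epsilon,\delta)$-PAC Pareto set. $\square$

**Remark 2.** Inequality (7) is sharper than the theorem requires. Suppose that $\epsilon\le2\sigma d_C\sqrt{\beta_1}$, so that $\sigma^{-2}a\le1$. Since $\ln(1+s)\ge s\ln2$ on $[0,1]$, the same argument proves Theorem 1 with the factor $\eta M$ in (5) replaced by $1/\ln2$.

### 5.2 Proof of Theorem 2

We use one published estimate (Srinivas et al., 2012, Theorem 5). For a squared exponential kernel of unit variance on a compact convex subset of $\mathbb R^D$, the maximum information gain is $\mathcal O(\ln^{D+1}t)$.

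Moving a constant into $B$, we may assume that $\tilde k(x,x)=1$. Then $\operatorname{tr}B\le M$. Apply the estimate on a cube containing $\mathcal X$, where by continuity it also covers repeated points. It gives a constant $\phi$ such that the maximum information gain of $\tilde k$ is at most $\phi\ln^{D+1}t$ for $t\ge2$.

Let $\lambda_i$ be the eigenvalues of $\tilde K_t=(\tilde k(x_i,x_j))_{i,j\le t}$, and let $b_j$ be those of $B$. The eigenvalues of $K_t=\tilde K_t\otimes B$ are the products $\lambda_ib_j$. The $b_j$ have average at most $1$, so Jensen's inequality gives
$$\sum_{i,j}\ln(1+\sigma^{-2}\lambda_ib_j)\le M\sum_i\ln(1+\sigma^{-2}\lambda_i).$$
Hence $\gamma_t\le M\phi\ln^{D+1}t$ for $t\ge2$.

Put
$$c=\frac{M\pi^2|\mathcal X|}{3\delta},\qquad H=\max\Big\{1,\frac{32\phi\sigma^2\eta M^2}{r^2}\Big\},\qquad L=\ln(cH)\ge1.$$
Since $\beta_t\le4\ln(ct)$, the inequality in (5) holds whenever $t\ge2$ and $t>H\ln^{D+2}(ct)$. Take $t=\lceil\kappa HL^{D+2}\rceil$ with $\kappa\ge2$. Then $\ln(ct)\le(D+3+\ln(2\kappa))L$. It therefore suffices that $\kappa>(D+3+\ln(2\kappa))^{D+2}$, which holds for a constant $\kappa$ depending only on $D$. Thus
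$$T\le\lceil\kappa HL^{D+2}\rceil=\tilde{\mathcal O}(d_C^2/\epsilon^2).\qquad\square$$

## 6 Conclusion

The guarantee for VOGP follows from a union bound, the persistence of lower bounds under discarding, and a product of determinants. Like the original theorem, our result assumes a finite design set and a known kernel. Lemmas 2–4 use neither the Gaussian model nor the rectangular shape of the regions, so they apply to any nested confidence regions. Whether the invariant also shortens the analysis of adaptive discretization on continuous design spaces is a question we leave open.

## Appendix A Table of notation

| Symbol | Description |
|---|---|
| $A\preccurlyeq B$, $A\prec B$ | $b-a$ lies in $C$, respectively $\operatorname{int}C$, for all $a\in A$, $b\in B$ |
| $e$, $r$ | The tolerance $\epsilon u^*$ and the radius $\epsilon/d_C$; $e+\mathbb B(r)\subseteq C$ |
| $\mu_t(x)$, $\Sigma_t(x)$ | Posterior mean and covariance of $f(x)$ after $t$ evaluations |
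| $Q_t(x)$, $R_t(x)$ | Confidence box of round $t$, and the intersection of all boxes so far |
| $\mathcal A_t$, $\mathcal W_t$ | Surviving designs before and after the discarding phase of round $t$ |
| $\mathcal P_{\mathrm{pess},t}$ | Designs in $\mathcal A_t$ for which $R_t(x)+C$ is minimal under inclusion |
| $P^*$, $\hat{\mathcal P}$ | True and returned Pareto sets |

## References

Ararat, Ç., & Tekin, C. (2023). Vector optimization with stochastic bandit feedback. *AISTATS*, PMLR 206, 2165–2190.

Bayrooti, J., Vakili, S., Prorok, A., & Ek, C. H. (2025). No-regret Thompson sampling for finite-horizon Markov decision processes with Gaussian processes. *NeurIPS*. arXiv:2510.20725.

Chowdhury, S. R., & Gopalan, A. (2021). No-regret algorithms for multi-task Bayesian optimization. *AISTATS*. arXiv:2008.08885.

Flynn, H., & Reeb, D. (2024). Tighter confidence bounds for sequential kernel regression. arXiv:2403.12732.

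Gales, S., Sethuraman, S., & Jun, K.-S. (2022). Norm-agnostic linear bandits. *AISTATS*. arXiv:2205.01257.

Inatsu, Y., Takeno, S., Hanada, H., Iwata, K., & Takeuchi, I. (2024). Bounding box-based multi-objective Bayesian optimization of risk measures under input uncertainty. *AISTATS*, 4564–4572.

Karagözlü, E. M., Yıldırım, Y. C., Ararat, Ç., & Tekin, C. (2024). Learning the Pareto set under incomplete preferences: Pure exploration in vector bandits. *AISTATS*, PMLR 238.

Kim, Y., Yang, I., & Jun, K.-S. (2022). Improved regret analysis for variance-adaptive linear bandits and horizon-free linear mixture MDPs. *NeurIPS*. arXiv:2111.03289.

Korkmaz, İ. O., Yıldırım, Y. C., Ararat, Ç., & Tekin, C. (2026). Vector optimization with Gaussian process bandits. *Machine Learning*, 115(4), 75. arXiv:2412.02484.

Lattimore, T., & Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

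Laumanns, M., Thiele, L., Deb, K., & Zitzler, E. (2002). Combining convergence and diversity in evolutionary multiobjective optimization. *Evolutionary Computation*, 10(3), 263–282.

Nguyen, Q. P., Gupta, S., Low, B. K. H., Jaillet, P., & Venkatesh, S. (2026). Optimistic predicate logic: Rethinking multi-objective Bayesian optimization. arXiv:2612.02926.

Nika, A., Elahi, S., Ararat, Ç., & Tekin, C. (2025). Beyond grids: Multi-objective Bayesian optimization with adaptive discretization. *Transactions on Machine Learning Research*. arXiv:2006.14061.

Russo, D., & Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.

Srinivas, N., Krause, A., Kakade, S. M., & Seeger, M. W. (2012). Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory*, 58(5), 3250–3265.

Zuluaga, M., Krause, A., & Püschel, M. (2016). ε-PAL: An active learning approach to the multi-objective optimization problem. *Journal of Machine Learning Research*, 17, 1–32.

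Zuluaga, M., Sergent, G., Krause, A., & Püschel, M. (2013). Active learning for multi-objective optimization. *ICML*.
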